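# Gradient Descent for Unregularized Matrix Completion under Unknown Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent (GD) for matrix completion when entry $(i,j)$ is revealed with an unknown probability $p_{ij}\in[p,Kp]$, which may depend on the matrix. Existing global guarantees for unregularized GD assume $K=1$. We show that the standard small-initialization guarantee is false without this assumption, and that another initialization gives exact recovery.

First, we construct an incoherent, well-conditioned $n\times n$ matrix of rank three with $K=\mathrm{polylog}(n)$ and more than half of its entries observed. Symmetric gradient flow from a small initialization converges to a wrong completion. Neither early stopping nor reducing the initial scale to $\exp(-n^{1/5})$ removes the error.

Second, for every $K$ and every incoherent rank-$r$ matrix, we prove that GD on $UV^\top$ converges linearly to the ground truth from an *unbalanced* initialization with search rank of order $K^2r$. The method uses no regularizer, projection or reweighting, and adds only an inverse-polynomially small random perturbation. Its sample size and running time are nearly linear in the dimension. The main tool is a *steered leave-one-out analysis*, which needs no information about the path that GD takes.

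## 1 Introduction

In matrix completion, a matrix $X^\star\in\mathbb R^{d_1\times d_2}$ of rank $r$ must be recovered from its entries on a set $\Omega$. A common approach is to run GD on

$$\min_{U\in\mathbb R^{d_1\times r'},\ V\in\mathbb R^{d_2\times r'}} f(U,V)=\frac1{2p}\|\mathcal P_\Omega(UV^\top-X^\star)\|_F^2. \tag{MC}$$

Here $r'\ge r$ is the search rank, $\mathcal P_\Omega$ zeroes the unobserved entries, and $p$ is the sampling rate. For positive semidefinite (PSD) targets one may set $V=U$.

Under uniform sampling, GD needs no regularization. This was proved near the solution by Ma et al. (2020) and Chen et al. (2020), and globally in rank one by Kim and Chung (2023). For PSD targets of any rank, Ma and Fattahi (2024) give error $O(\alpha)$, up to problem-dependent factors, from an initialization of scale $\alpha$. These global analyses compare GD with its fully observed counterpart, which learns the $r$ true directions and leaves the others small.

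In practice, whether an entry is observed often depends on its value (Marlin and Zemel, 2009). The expected loss is then a weighted low-rank approximation problem. It can have spurious local minima, and its leading eigenvectors can be misleading (Srebro and Jaakkola, 2003; Cheng and Ge, 2018). Nuclear norm minimization is unaffected, since extra observations only shrink its feasible set. The known nearly linear-time methods compute a reweighting of the observations (Cheng and Ge, 2018; Kelner et al., 2024). This leads to the following question.

> *Does the implicit regularization of GD depend on uniform sampling, or can GD recover the matrix exactly under an unknown sampling bias?*

### 1.1 Summary of Contributions

- **Exact recovery with unbalanced initialization.** If $U_0$ is moderately small and $V_0=0$, slightly perturbed GD converges linearly to $X^\star$. The required sampling rate is $\mathrm{poly}(K,\mu,r,\kappa,\log d)/d$, where $d=d_1+d_2$, and does not depend on the target accuracy.

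- **Failure of small initialization.** Symmetric gradient flow can learn a spurious direction and keep part of it forever. This happens on an instance covered by our positive result.

- **Steered leave-one-out analysis.** We extend the weakly-coupled analysis of Ma and Fattahi (2024) to trajectories that may pass an unknown sequence of saddle points.

| Method | Sampling | Reweighting | Outcome |
|---|---|---|---|
| Cheng and Ge (2018) | $p_{ij}\ge p$ | yes | error $\epsilon$, with $p$ polynomial in $1/\epsilon$ |
| Kelner et al. (2024) | $p_{ij}\ge p$ | yes | high accuracy |
| Small initialization (Ma and Fattahi, 2024) | uniform | no | error $O(\alpha)$ |
| Unbalanced initialization (Theorem 1) | $p\le p_{ij}\le Kp$ | no | exact recovery |
| Small initialization (Theorem 2) | $K$ polylogarithmic | no | error floor independent of $\alpha$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The rows of $Z$, viewed as column vectors, are $z_i$, and $\|Z\|_{2,\infty}=\max_i\|z_i\|$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, are universal.

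## 2 Problem Setup and Main Results

Let $X^\star=A\Sigma B^\top$ be a compact SVD, scaled so that $\sigma_1=1$ and $\sigma_r=1/\kappa$.

**Condition 1 (Incoherence).** Every row of $A$ and $B$ has squared norm at most $\mu r/d$.

**Condition 2 (Non-uniform sampling).** The entries are observed independently, with probabilities $p_{ij}\in[p,Kp]$. These probabilities are unknown and may depend on $X^\star$.

Fix $Q\in\mathbb R^{d_1\times r'}$ with orthonormal columns and $\|Q\|_{2,\infty}^2\le2r'/d_1$. The normalized indicators of a balanced partition of the rows are one choice. We consider

$$(U_{t+1},V_{t+1})=(U_t,V_t)-\eta\nabla f(U_t,V_t)+\Xi_t,\qquad U_0=\alpha Q,\quad V_0=0. \tag{GD}$$

For $t<N$, the $\Xi_t$ are independent and uniform in the Frobenius ball of radius $d^{-5}$. For $t\ge N$, we set $\Xi_t=0$.

**Theorem 1 (Exact recovery with unbalanced initialization).** *There is a universal constant $C$ with the following property. Suppose that Conditions 1 and 2 hold, $r'\ge1100K^2r$, and $0<\alpha\le(50K\kappa)^{-1/2}$. Let $\Lambda\ge K\mu\kappa r'\log(d)/\alpha$ be an integer, and run (GD) with $\eta=\Lambda^{-13}$ and $N=\Lambda^{23}$. If $p\ge\Lambda^C/d$, then with probability at least $1-d^{-2}$,*

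$$\|U_tV_t^\top-X^\star\|_F\le(1-\Lambda^{-16})^{t-N}\qquad\text{for all }t\ge N.$$

**Sample and computational complexity.** Take $r'\asymp K^2r$ and $\alpha\asymp(K\kappa)^{-1/2}$. Then $d\cdot\mathrm{poly}(K,\mu,r,\kappa,\log d)$ observations suffice, and accuracy $\epsilon$ costs $|\Omega|\,\mathrm{poly}(\Lambda)\log(1/\epsilon)$ operations. The exponents are large and have not been optimized.

**Semi-random sampling.** If only $p_{ij}\ge p$ is known, one may take $K=1/p$. For bounded $\mu,r,\kappa$, the theorem then covers this model whenever $p\ge d^{-c}$. The reweighting algorithm of Kelner et al. (2024) allows much smaller $p$.

**Effect of the initialization scale.** The sample size grows polynomially in $1/\alpha$, so the theorem favors an initialization that is not too small. The next result shows that the usual small initialization has no such guarantee.

**Theorem 2 (Failure of small initialization).** *For infinitely many $n$, there are a PSD matrix $X^\star\in\mathbb R^{n\times n}$ of rank three and probabilities $p_{ij}\ge1/(5\log^7n)$ with the following properties. The entries of $X^\star$ have modulus $\asymp1/n$, its nonzero eigenvalues tend to $1$, and $\mu=O(1)$. With probability $1-o(1)$, simultaneously for all*

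$$\exp(-n^{1/5})\le\alpha\le n^{-C},$$

*the gradient flow of $F(U)=\frac14\|\mathcal P_\Omega(UU^\top-X^\star)\|_F^2$, started from $\alpha$ times an orthogonal matrix, satisfies*

$$\inf_{t\ge0}\|U_tU_t^\top-X^\star\|\ge\frac{c}{n\log^7n}.$$

*The flow converges to a point of zero loss and rank at least four. Some entry of this completion is wrong by at least $c/(n\log^7n)$.*

Thus an entry remains wrong by an inverse-polylogarithmic fraction of its size. Orthogonal initialization is one of the schemes analyzed by Ma and Fattahi (2024), and our range of $\alpha$ extends below every scale allowed by their sampling condition. On the same instance, both (GD) and nuclear norm minimization (Chen, 2015) recover $X^\star$.

## 3 Proof Outline

Stack the factors as $Z=[U;V]\in\mathbb R^{d\times r'}$, and put $Z^\star=[A;B]\Sigma^{1/2}$. Let $W$ be the symmetric $d\times d$ matrix with zero diagonal blocks and off-diagonal block $p^{-1}\mathbf 1_\Omega$. Write $\bar W=\mathbb EW$ and $E=W-\bar W$. Then

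$$-\nabla f(Z)=M(Z)Z,\qquad M(Z)=W\circ(Z^\star Z^{\star\top}-ZZ^\top).$$

A bar on an operator means that $W$ is replaced by $\bar W$. We fix

$$T=2\eta N=2\Lambda^{10},\qquad R=6K\mu^2r'^2T,\qquad \varepsilon=\Lambda^{-3},\qquad \mathcal B=\{Z:\|Z\|_{2,\infty}^2\le R/d\}.$$

### 3.1 Steered Leave-one-out Analysis

Call $Z$ *regular* if

$$\|Z\|_{2,\infty}^2\le R/d\qquad\text{and}\qquad\max_l\Big\|\sum_jE_{lj}z_jz_j^\top\Big\|\le\varepsilon.$$

The second inequality says that every row and every column observes a representative sample of the opposite factor. Call $Z_0,\dots,Z_{2N}$ *admissible* if it follows (GD) for some perturbations with $\|\Xi_t\|_F\le d^{-5}$.

**Proposition 3 (Regularity of all trajectories).** *With probability at least $1-d^{-3}$ over $\Omega$, the following hold.*

1. *We have $\|E\|\le\varepsilon d/R$, every row sum of $W$ is at most $2Kd$, and $[A;B]$ is regular.*
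2. *If $Z$ and $Z'$ are points of admissible sequences, then every matrix within Frobenius distance $d^{-3}$ of $(Z+Z')/2$ is regular.*

A classical leave-one-out sequence omits the observations in row $l$. Near a saddle point, it can separate from the true sequence exponentially fast. However, rapid separation is caused only by the large eigenvalues of $\bar M(Z)$, and there are few of them. We steer the auxiliary sequence along those eigenvectors. The controls depend on row $l$, but they have a short description, so a union bound covers all of them.

### 3.2 Convergence under Imbalance

Write $\Delta=X^\star-UV^\top$ and $g=\|\nabla f(Z)\|_F$. The next three lemmas hold on the event of Proposition 3.

**Lemma 4 (The loss controls the error).** *Along an admissible sequence, and along its unperturbed continuation as long as the points remain regular,*

$$f(Z_t)+\frac\eta2\sum_{s<t}g_s^2\le Kr,\qquad \frac{\alpha^2}2I\preceq U_t^\top U_t-V_t^\top V_t\preceq\frac{3\alpha^2}2I,$$

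$$\|\Delta_t\|_F^2\le4f(Z_t),\qquad\|Z_t\|\le3(Kr)^{1/4}.$$

The third bound has no additive error. Imbalance keeps $U_t$ well conditioned and hence keeps its entire column space incoherent. A spurious direction therefore cannot hide on unobserved entries.

**Lemma 5 (Gradient domination or negative curvature).** *At each point covered by Lemma 4, either $g^2\ge f/(4\Lambda^2)$ or $\lambda_{\min}(\nabla^2f)\le-1/(16\kappa)$. The first inequality holds whenever $f\le\Lambda^{-2}$.*

**Lemma 6 (Escape).** *Let $\tau=\lceil400\kappa\log(d)/\eta\rceil$. Suppose that $t<N$ and $\lambda_{\min}(\nabla^2f(Z_t))\le-1/(16\kappa)$. Conditionally on the past, with probability at least $1-d^{-6}$,*

$$\frac\eta2\sum_{s=t}^{t+\tau}g_s^2\ge\frac{\Lambda^{-7}}8.$$

### 3.3 Why Small Initialization Fails

In our example, positive entries are five times as likely to be observed as negative ones. The all-ones direction then grows as fast as the three true directions. Once these have been learned, it decays polynomially in time.

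A few rows are sampled at a lower rate. They acquire a component along the spurious direction while it is large. The other rows then lose this direction too quickly to correct them. What remains is supported on unobserved entries and does not affect the loss.

## 4 Conclusion and Future Directions

Small initialization does not guarantee exact recovery under non-uniform sampling, whereas an unbalanced over-parameterized factorization does. Several questions remain. Theorem 1 uses a perturbation to leave saddle points, and we do not know whether random initialization can replace it. Its sample size is polynomial in $K$, while that of nuclear norm minimization does not depend on $K$. Theorem 2 concerns symmetric gradient flow with polylogarithmic $K$. Extensions to constant $K$, to arbitrarily small $\alpha$, and to asymmetric factorizations are open.

## Appendix A. Related Work

**Nonconvex matrix completion.** Under uniform sampling, Cai et al. (2026) obtain nearly optimal sample sizes for Riemannian methods with a tailored initialization. For smooth, strongly convex losses with condition number $K$, Zhang (2022) shows that search rank of order $K^2r$ removes spurious local minima. Lemma 5 is an analogue along the trajectory, for a loss that is not strongly convex. Lemma 6 adapts the coupling argument of Jin et al. (2017).

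**Leave-one-out analysis.** Ma and Fattahi (2024) let their auxiliary sequences share a small matrix with the true sequence, and remove the dependence by a covering argument. We borrow this idea. Their shared matrix describes a signal subspace close to the truth, whereas ours describes the currently unstable directions. Our row-norm estimate is the classical potential inequality for online least squares (Cesa-Bianchi et al., 1996).

**Imbalance and implicit bias.** Conservation of $U^\top U-V^\top V$ under gradient flow is well known (Du et al., 2018). Ward and Kolda (2023) and Xiong et al. (2024) use imbalance to accelerate factorization and sensing. Here it also ensures that the limit is correct. Razin and Cohen (2020) and Li et al. (2021) give examples in which gradient flow prefers low rank to small norm. In Theorem 2 it minimizes neither rank nor nuclear norm.

## Appendix B. Preliminaries

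In Appendices C and D we have $d\ge pd\ge\Lambda^C$ and $\Lambda\ge1100$. By enlarging $C$, every fixed power of $\Lambda$ that occurs is at most $(pd)^{0.1}$.

**Matrix Bernstein inequality** (Tropp, 2012). Let $S_i$ be independent, centered, symmetric $k\times k$ matrices with $\|S_i\|\le b$ and $\|\sum_i\mathbb ES_i^2\|\le v$. Then

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge s\Big)\le2k\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

**A deterministic bound** (see Bhojanapalli and Jain, 2014; Chen and Li, 2019). For any matrix $E$, the identity $\langle a_i,b_j\rangle\langle a_i',b_j'\rangle=\langle a_i\otimes a_i',b_j\otimes b_j'\rangle$ gives

$$\Big|\sum_{i,j}E_{ij}\langle a_i,b_j\rangle\langle a_i',b_j'\rangle\Big|\le\|E\|\Big(\sum_i\|a_i\|^2\|a_i'\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\|b_j'\|^2\Big)^{1/2}. \tag{1}$$

In particular, $\|E\circ ZZ^\top\|\le\|E\|\|Z\|_{2,\infty}^2$.

**A two-point identity.** Define $\mathcal G_Y(H)=(W\circ(HY^\top+YH^\top))Y$. This operator is self-adjoint, and

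$$\langle H,\mathcal G_YH\rangle=\frac12\sum_{i,j}W_{ij}(\langle h_i,y_j\rangle+\langle y_i,h_j\rangle)^2\ge0. \tag{2}$$

With $H=Z-Z'$ and $Y=(Z+Z')/2$, expansion gives

$$M(Z)Z-M(Z')Z'=\tfrac12\big(M(Z)+M(Z')\big)H-\mathcal G_YH. \tag{3}$$

Consequently $\nabla^2f(Z)=\mathcal G_Z-M(Z)$. These formulas hold for any symmetric nonnegative weights.

If the row sums of $W$ are at most $2Kd$, then $\|\mathcal G_Z\|\le4KR$ and $\|M(Z)\|\le4KR$ on the convex set $\mathcal B$. Since $8KR\le144\Lambda^{12}\le1/\eta$, the loss is $(1/\eta)$-smooth there. Every step between points of $\mathcal B$ therefore satisfies

$$f(Z_{t+1})\le f(Z_t)-\frac\eta2g_t^2+\frac{\|\Xi_t\|_F^2}{2\eta}. \tag{4}$$

**Consequences of regularity.** Suppose that $\|E\|\le\varepsilon d/R$ and $Z$ is regular. Then

$$\|M(Z)-\bar M(Z)\|\le2\varepsilon,\qquad\|\mathcal G_Z-\bar{\mathcal G}_Z\|\le2\varepsilon. \tag{5}$$

The first bound follows from (1). For the second, expand the square in (2). Regularity controls the squared terms, and (1) controls the cross term.

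## Appendix C. Proof of Proposition 3

By Bernstein's inequality, with probability at least $1-d^{-4}$,

$$\max_i\sum_jW_{ij}\le2Kd,\qquad\|E\|\le\delta d,\qquad\text{where }\delta=O\Big(\sqrt{\tfrac{K\log d}{pd}}\Big)\le\frac\varepsilon R.$$

Steps 1 and 2 are deterministic on this event.

**Step 1: row norms.** Suppose that $Z=Z_t\in\mathcal B$. Put $x_{ij}=\langle z_i^\star,z_j^\star\rangle$ and $D_{ij}=x_{ij}-\langle z_i,z_j\rangle$. By Cauchy–Schwarz,

$$\Big\|\sum_jW_{ij}D_{ij}z_j\Big\|^2\le2KR\sum_jW_{ij}D_{ij}^2.$$

Since $2\eta KR\le1$,

$$\Big\|z_i+\eta\sum_jW_{ij}D_{ij}z_j\Big\|^2\le\|z_i\|^2+\eta\sum_jW_{ij}(2D_{ij}x_{ij}-D_{ij}^2)\le\|z_i\|^2+\frac{2\eta K\mu^2r^2}d.$$

The perturbation adds at most $3d^{-5}$. By induction, every admissible sequence satisfies

$$d\|Z_t\|_{2,\infty}^2\le2\mu r'+2TK\mu^2r^2+1\le\tfrac56R.$$

Hence all the matrices in part 2 of the proposition lie in $\mathcal B$.

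**Step 2: steering.** Fix $l$. Obtain $W^{(l)}$ by zeroing row and column $l$ of $W$, and define $M^{(l)}$ and $\mathcal G^{(l)}$ from it. Let $m=\lceil4K^2R^2T^2\rceil$. Let $P(Z)\in\mathbb R^{d\times m}$ contain orthonormal eigenvectors for the $m$ eigenvalues of $\bar M(Z)$ of largest modulus, chosen by a fixed rule. On $\mathcal B$ we have $\|\bar M(Z)\|_F\le2KR$, so

$$\|(I-P(Z)P(Z)^\top)\bar M(Z)\|\le1/T. \tag{6}$$

A *control* is an $m\times r'$ matrix with entries in $d^{-6}\mathbb Z\cap[-1,1]$. Given controls $\Gamma_t$, define

$$\tilde Z_0=Z_0,\qquad\tilde Z_{t+1}=\Pi_{\mathcal B}\big(\tilde Z_t+\eta M^{(l)}(\tilde Z_t)\tilde Z_t+P(\tilde Z_t)\Gamma_t\big),$$

where $\Pi_{\mathcal B}$ is Euclidean projection. For fixed controls, this sequence is independent of row $l$ of $W$.

Let $L=70KR^{3/2}T$. We claim that every admissible sequence has controls for which

$$\|Z_t-\tilde Z_t\|_F\le L/\sqrt d\qquad(t\le2N). \tag{7}$$

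Assume that (7) holds at time $t$. Abbreviate

$$H=Z_t-\tilde Z_t,\quad Y=\tfrac12(Z_t+\tilde Z_t),\quad P=P(\tilde Z_t),\quad\bar M=\bar M(\tilde Z_t),\quad\hat M=\tfrac12\big(M^{(l)}(Z_t)+M^{(l)}(\tilde Z_t)\big).$$

The entries of $\eta P^\top\bar MH$ lie in $[-1,1]$. Let $\Gamma_t$ be the nearest control, so that the rounding error is at most $d^{-5}$ in Frobenius norm. By (3), the next difference, before projection, is

$$(I-\eta\mathcal G_Y^{(l)})H+\eta(\hat M-PP^\top\bar M)H+P(\eta P^\top\bar MH-\Gamma_t)+\eta\big(M(Z_t)-M^{(l)}(Z_t)\big)Z_t+\Xi_t.$$

The first term has norm at most $\|H\|_F$. For the second, use $\|W^{(l)}-\bar W\|\le\delta d+2K\sqrt d$ and (1) to obtain

$$\|\hat M-\bar M\|\le2R\big(\delta+2K/\sqrt d\big)+KL\sqrt{R/d}\le1/T.$$

Together with (6), this bounds the second term by $(2\eta/T)\|H\|_F$. The fourth term involves only row and column $l$, and its norm is at most

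$$2\eta\sum_jW_{lj}\cdot\frac{2R}d\sqrt{\frac Rd}\le\frac{8\eta KR^{3/2}}{\sqrt d}.$$

Projection cannot increase the distance to $Z_{t+1}\in\mathcal B$. Therefore

$$\|Z_{t+1}-\tilde Z_{t+1}\|_F\le(1+2\eta/T)\|H\|_F+9\eta KR^{3/2}/\sqrt d.$$

Iterating proves (7), since $9e^2<70$.

**Step 3: union bound.** For each $l$, the number of choices of a time and a control sequence is at most

$$(2N+1)(3d^6)^{2Nmr'}=\exp(\Lambda^{O(1)}).$$

Fix two choices, and let $\tilde Y\in\mathcal B$ be the midpoint of the resulting points. Conditionally on $W^{(l)}$, Bernstein's inequality gives

$$\mathbb P\Big(\Big\|\sum_jE_{lj}\tilde y_j\tilde y_j^\top\Big\|>\frac\varepsilon2\Big)\le2r'\exp\Big(-\frac{c\varepsilon^2pd}{KR^2}\Big).$$

The same bound holds for the fixed matrix $[A;B]$. For large $C$, the union of these events over all $l$ and all pairs has probability at most $d^{-4}$.

Now let $Y$ be a matrix as in part 2. For each $l$, (7) provides such a midpoint with $\|Y-\tilde Y\|_F\le2L/\sqrt d$. Every row of $E$ has Euclidean norm at most $\delta d$, so

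$$\Big\|\sum_jE_{lj}(y_jy_j^\top-\tilde y_j\tilde y_j^\top)\Big\|\le2\sqrt{\frac Rd}\sum_j|E_{lj}|\,\|y_j-\tilde y_j\|\le4\delta L\sqrt R\le\frac\varepsilon2.$$

Hence $Y$ is regular. ∎

## Appendix D. Proof of Theorem 1

We work on the event of Proposition 3. Write $e=\|\Delta\|_F$ and $M_\circ=p^{-1}\mathcal P_\Omega(\Delta)$. Then

$$2f=\langle M_\circ,\Delta\rangle,\qquad g^2=\|M_\circ V\|_F^2+\|M_\circ^\top U\|_F^2,\qquad\lambda_{\max}(M)=\|M\|=\|M_\circ\|.$$

Let $U^+$ be the pseudoinverse and $P^\perp=I-UU^+$. Note that $P^\perp\Delta=P^\perp X^\star$.

### D.1 Proof of Lemma 4

Regularity of $[A;B]$ gives $2f(Z_0)\le(K+\varepsilon)r$. The perturbation terms in (4) sum to at most $d^{-9}$, which proves the first bound.

In a gradient step, the first-order changes of $U^\top U$ and $V^\top V$ are equal. Their difference therefore changes by at most $\eta^2g_t^2$. Including the perturbations, its total change is at most $2\eta Kr+d^{-4}\le\alpha^2/2$. This proves the second bound, and in particular $\sigma_{r'}(U)\ge\alpha/2$.

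Next, decompose

$$\Delta=UH_1^\top+H_2B^\top,\qquad H_1^\top=U^+\Delta,\quad H_2=P^\perp\Delta B.$$

Here $\|H_1\|_F\le2e/\alpha$ and $\|H_2\|_F\le e$. Expand $\sum E_{ij}\Delta_{ij}^2$ over the off-diagonal block. Regularity of $Z$ and of $[A;B]$ controls the two squared terms, and (1) controls the cross term. This gives

$$\Big|\sum_{i,j}E_{ij}\Delta_{ij}^2\Big|\le\varepsilon(\|H_1\|_F+\|H_2\|_F)^2\le e^2/2.$$

Since $\bar W_{ij}\ge1$ on that block, $2f\ge e^2/2$.

Finally, $U^\top U\succeq V^\top V$ implies $VU^\top UV^\top\succeq(VV^\top)^2$, so

$$\sigma_i(V)^2\le\sigma_i(UV^\top)\qquad\text{for all }i. \tag{8}$$

Thus $\|V\|^2\le1+e\le3\sqrt{Kr}$, and $\|Z\|^2\le2\|V\|^2+\frac32\alpha^2\le7\sqrt{Kr}$. ∎

### D.2 Proof of Lemma 5

Splitting $\Delta=UU^+\Delta+P^\perp\Delta$ gives

$$2f\le2ge/\alpha+\langle M_\circ,P^\perp\Delta\rangle. \tag{9}$$

**Case 1: $\|M\|\le1/(4\kappa)$.** We have $P^\perp\Delta=P^\perp\Delta\,(X^\star)^+(UV^\top+\Delta)$. Substituting this into (9),

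$$2f\le(2/\alpha+\kappa\|U\|)ge+\kappa\|M\|e^2\le2\Lambda g\sqrt f+f.$$

Hence $g^2\ge f/(4\Lambda^2)$. This case includes $f\le\Lambda^{-2}$, because then $\|M\|\le Ke+2\varepsilon\le1/(4\kappa)$ by (5).

**Case 2: $g\ge\alpha/(8\kappa)$.** The same inequality follows from $f\le Kr$ and the definition of $\Lambda$.

**Case 3: neither holds.** Since $P^\perp\Delta$ has rank at most $r$, (9) gives

$$e/2\le2g/\alpha+\sqrt r\|M\|\le2\sqrt r\|M\|.$$

By (8) and the Eckart–Young theorem, there is a unit vector $w\in\mathbb R^{r'}$ with

$$\|Vw\|^2\le\frac e{\sqrt{r'-r}}\le\frac{\|M\|}{8K}.$$

Let $v$ be a unit top eigenvector of $M$, and put $H=vw^\top$. By (2), (5) and Lemma 4,

$$\langle H,\nabla^2f(Z)H\rangle\le-\|M\|+2K\|Zw\|^2+2\varepsilon\le-\tfrac12\|M\|+3K\alpha^2+2\varepsilon\le-\frac1{16\kappa}.\qquad∎$$

### D.3 Proof of Lemma 6

Let $\mathcal H=\nabla^2f(Z_t)$ have least eigenvalue $-\gamma$, with unit eigenvector $H$. Fix the perturbations after time $t$. Call a value of $\Xi_t$ *stuck* if the iterates remain within Frobenius distance $\Lambda^{-3}$ of $Z_t$ through time $t+\tau+1$.

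Suppose that two stuck values differ by $\ell H$, with $\ell>0$. By (3), the difference of their trajectories is multiplied at each later step by an operator $I-\eta\mathcal H_s$. Both trajectories and their midpoints are regular, so (5) gives

$$\|\mathcal H_s-\mathcal H\|\le8\varepsilon+18K(Kr)^{1/4}\Lambda^{-3}\le2\Lambda^{-2}.$$

Also $\|I-\eta\mathcal H\|=1+\eta\gamma$ and $\eta(\tau+1)\le\Lambda$. Expanding the product shows that the final distance between the trajectories is at least

$$\ell(1+\eta\gamma)^\tau\big(2-(1+2\eta\Lambda^{-2})^\tau\big)\ge\ell d^{12}/2.$$

This distance is at most $2\Lambda^{-3}$, so $\ell\le d^{-12}$. The stuck set therefore meets each line parallel to $H$ in a set of diameter at most $d^{-12}$. Its relative volume in the ball is at most $d^{-12}\sqrt{dr'}/d^{-5}\le d^{-6}$.

For any other value of $\Xi_t$, we have $\eta\sum_{s=t}^{t+\tau}g_s\ge\Lambda^{-3}/2$. Cauchy–Schwarz finishes the proof. ∎

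### D.4 Completing the Proof

**Step 1: reaching small loss.** Divide the iterations into consecutive segments. A segment has length one if its first point satisfies $g^2\ge f/(4\Lambda^2)$, and length $\tau+1$ otherwise.

By Lemmas 5 and 6, the following holds with probability at least $1-Nd^{-6}$. Every segment that starts before time $N$ with $f>\Lambda^{-3}$ contributes at least $\eta\Lambda^{-9}$ times its length to $\frac\eta2\sum_sg_s^2$.

If all segments starting before $N$ were of this kind, the sum would be at least $\eta N\Lambda^{-9}=\Lambda>Kr$. This contradicts Lemma 4. Hence $f\le\Lambda^{-3}$ at some time before $N$, and (4) gives $f(Z_N)\le\Lambda^{-2}$.

**Step 2: linear convergence.** Write $f_t=f(Z_t)$. For $t\ge N$, as long as the iterates are regular, Lemma 5 and (4) give

$$f_{t+1}\le\Big(1-\frac\eta{8\Lambda^2}\Big)f_t,\qquad\eta g_t\le8\Lambda\big(\sqrt{f_t}-\sqrt{f_{t+1}}\big). \tag{10}$$

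Regularity holds through time $2N$, so $f_{2N}\le\exp(-\Lambda^8/8)\le d^{-20}$.

**Step 3: all later times.** Suppose that $Z_{2N},\dots,Z_t$ are within $d^{-4}$ of $Z_{2N}$. The next step has length at most $2\eta\sqrt{f_t/p}\,\|Z_t\|\le d^{-8}$, so $Z_{t+1}$ is regular by Proposition 3. Summing (10) then gives

$$\|Z_{t+1}-Z_{2N}\|_F\le8\Lambda d^{-10}\le d^{-4}.$$

By induction, (10) holds for all $t\ge N$. The theorem follows from $\|\Delta_t\|_F\le2\sqrt{f_t}$. ∎

## Appendix E. Proof of Theorem 2

Notation in this appendix is local, and $n$ is sufficiently large.

### E.1 Construction

Let $n_0$ be divisible by $8$. Put $k=\lceil\log^3n_0\rceil$, $n=n_0+k$, and $\theta=\log^{-7}n$. Each index $i$ has a type $s(i)\in\{\pm1\}^3$. The *bulk* $J$ has $n_0/8$ indices of each type. The *rare set* $S$ has $k$ indices, all of type $\mathbf 1=(1,1,1)^\top$. Define

$$X^\star_{ij}=\frac{\langle s(i),s(j)\rangle}{n_0},\qquad w_{ij}=\begin{cases}1,&X^\star_{ij}>0,\\1/5,&X^\star_{ij}<0,\end{cases}\qquad p_{ij}=\begin{cases}w_{ij},&i,j\in J,\\\theta w_{ij},&\text{otherwise.}\end{cases}$$

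The stated properties of $X^\star$ are immediate. With $\omega=(\mathbf 1_\Omega+\mathbf 1_\Omega^\top)/2$, the flow is

$$\dot U=M(U)U,\qquad M(U)=\omega\circ(X^\star-UU^\top).$$

By right rotation invariance, we may take $U_0=\alpha I$.

For $a\in S$, let $D_a=\operatorname{diag}(\omega_{aj})_j$. The following hold with probability $1-o(1)$.

1. No entry of $S\times S$ is observed. This follows from $k^2\theta\to0$.
2. We have $\|\omega-\mathbb E\omega\|\le\sqrt n\log n$. The sum of any row of $\omega-\mathbb E\omega$ over any bulk type obeys the same bound. Both follow from Bernstein's inequality.
3. We have $\sum_{a\in S}D_a\preceq(\log n)I$. Each coordinate fails with probability at most $(2k\theta)^{\log n}$.

The rest of the proof is deterministic.

Let $G\in\mathbb R^{n\times3}$ have rows $s(i)/\sqrt{n_0}$ on $J$. Let $q\in\mathbb R^n$ equal $1/\sqrt{n_0}$ on $J$. Both vanish on $S$, and $[G,q]$ has orthonormal columns. Put $\delta=\log^2n/\sqrt n$.

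### E.2 A Spurious Direction Is Learned

On the bulk, $w_{ij}$ depends only on the coordinatewise product $s$ of the two types, and equals

$$\tfrac35+\tfrac15(s_1+s_2+s_3-s_1s_2s_3). \tag{11}$$

For $x,y\in[0,1]$, let $\bar U=\sqrt x\,GG^\top+\sqrt y\,qq^\top$. Let $\bar M$ equal $w\circ(X^\star-\bar U\bar U^\top)$ on $J\times J$ and zero elsewhere. By (1) on the bulk and a Frobenius bound on the remaining entries,

$$\|M(\bar U)-\bar M\|=O(\delta). \tag{12}$$

Multiplying (11) by $(1-x)(s_1+s_2+s_3)-y$ shows that the characters of degrees $0,1,2,3$ are eigenvectors of $\bar M$, with eigenvalues

$$m_0=\tfrac35(1-x-y),\qquad m_1=\tfrac35(1-x)-\tfrac15y,\qquad m_2=\tfrac15(1-x),\qquad m_3=\tfrac15y.$$

All other eigenvalues are zero.

**Linear phase.** Let $t_0=\frac54\log(1/\alpha)$ and $\epsilon_0=\alpha e^{3t_0/5}=\alpha^{1/4}$. Then $\delta t_0=o(1)$ and $\alpha e^{t_0/5}=\epsilon_0^3$. Since $\|M(U)-M(0)\|\le\sqrt n\|U\|^2$, Duhamel's formula and a continuity argument give $\|U_t\|\le2\alpha e^{3t/5}$ for $t\le t_0$, and

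$$\|U_{t_0}-\alpha e^{t_0M(0)}\|=O(\sqrt n\,\epsilon_0^3).$$

At $x=y=0$, the matrix $\bar M$ has eigenvalue $3/5$ on the span of $[G,q]$. Its other eigenvalues lie in $[0,1/5]$. Hence (12) gives

$$\sigma_5(U_{t_0})=O(\sqrt n\,\epsilon_0^3),\qquad\|U_{t_0}-\epsilon_0(GG^\top+qq^\top)\|_F=O(\delta t_0\epsilon_0). \tag{13}$$

The first estimate allows us to pass from operator to Frobenius norm in the second.

**Reference trajectory.** From time $t_0$, solve

$$\dot x=2m_1x,\qquad\dot y=2m_0y,\qquad x(t_0)=y(t_0)=\epsilon_0^2.$$

Then $\dot{\bar U}=\bar M\bar U$. Wherever $m_1=0$ we have $\dot m_1>0$, so $m_1\ge0$ throughout. Thus $x$ increases and stays below $1$. The ratio $\rho=x/y$ satisfies $\dot\rho=4x/5$, so $y\le x$.

While $x\le1/2$, we have $m_1\ge1/5$. Therefore $x$ reaches $1/2$ at a time $t_*=O(\log(1/\alpha))$, and $x\le e^{-2(t_*-t)/5}$ before that time. For $t\ge t_*$, write $\tau=1+t-t_*$. The equation for $\rho$ and the inequality $\frac d{dt}(1-x)\le-\frac35(1-x)+y$ give

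$$y\asymp1/\tau,\qquad1-x=O(1/\tau). \tag{14}$$

Set $t_1=t_*+\theta^{-2}=O(n^{1/5})$.

**Tracking.** The eigenvalues above satisfy

$$\|\bar M\|\le m_1+\tfrac25y=\tfrac d{dt}\log\sqrt{x\rho}.$$

Let $h=\|U-\bar U\|_F$. By (2), (3) and (12), as long as $h\le1$,

$$\dot h\le\big(\|\bar M\|+O(\delta+h)\big)h+O(\delta\sqrt x).$$

While $h\le1/t_1$, Grönwall's inequality and (13) give $h=O(\delta t_1\sqrt{x\rho})$. Since $\sqrt{x\rho}=O(1/\theta)$ up to time $t_1$, continuity yields

$$\|U_t-\bar U_t\|_F\le n^{-0.29}\qquad(t_0\le t\le t_1). \tag{15}$$

Singular values of $U$ grow by a factor of at most $\exp\int\|M\|$. On $[t_0,t_1]$ this factor is $O(1/(\theta\epsilon_0))$, so

$$\sigma_5(U_{t_1})\le n\sqrt\alpha. \tag{16}$$

### E.3 The Rare Rows Acquire This Direction

For $a\in S$, the scaled row $\hat u_a=\sqrt{n_0}\,u_a$ satisfies

$$\tfrac d{dt}\hat u_a=U^\top D_a(G\mathbf 1-U\hat u_a). \tag{17}$$

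By (11) and property 2, up to errors $O(\delta)$,

$$G^\top D_aG=\tfrac35\theta I,\qquad G^\top D_aq=\tfrac15\theta\mathbf 1,\qquad q^\top D_aq=\tfrac35\theta.$$

We compare $\hat u_a$ with $b\,G\mathbf 1+\xi q$, where $b(t_0)=\xi(t_0)=0$ and

$$\dot b=\theta\sqrt x\Big(\tfrac35(1-\sqrt x\,b)-\tfrac15\sqrt y\,\xi\Big),\qquad\dot\xi=\tfrac35\theta\sqrt y\big(1-\sqrt x\,b-\sqrt y\,\xi\big).$$

Both $b$ and $\xi$ are $O(\theta)$ up to time $t_*$. Afterwards, suppose that $|b|\le2$ and $|\xi|\le\theta^{1/4}$, and put $\psi(\tau)=\tau^{-3/4}+\theta^{1/4}\tau^{-1/2}$. By (14),

$$\dot b=\tfrac35\theta(1-b)+O(\theta\psi).$$

For $\nu\in\{1/2,3/4\}$, we have $\theta\int_1^\tau e^{-3\theta(\tau-v)/5}v^{-\nu}dv=O(\min\{\tau^{-\nu},\theta^\nu\})$. Consequently,

$$1-b=(1+O(\theta))e^{-3\theta(\tau-1)/5}+O(\min\{\psi,\sqrt\theta\}),$$

$$\dot\xi=\tfrac35\theta\sqrt y\Big((1+O(\theta))e^{-3\theta(\tau-1)/5}+O(\psi)\Big).$$

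On $[t_*,t_1]$, the positive main term of $\dot\xi$ has integral $\asymp\sqrt\theta$. The error has absolute integral $O(\theta)$. Hence the assumed bounds on $b$ and $\xi$ persist, and

$$b(t_1)=1+O(\theta),\qquad\xi_1:=\xi(t_1)\asymp\sqrt\theta.$$

Equation (17) is nonexpansive because $U^\top D_aU\succeq0$. By (15), the comparison vector satisfies it with error $O(n^{-0.29})$, and the initial discrepancy is $O(\sqrt n\,\epsilon_0)$. The accumulated error is $O(n^{-0.09})$. Therefore

$$\hat u_a(t_1)=G\mathbf 1+\xi_1q+O(\theta)\qquad(a\in S). \tag{18}$$

### E.4 The Remaining Trajectory Is Short

Let $\ell=2\sqrt F$. By (14) and (15),

$$\ell(t_1)=O(\theta^2),\qquad\|U_{t_1}-GG^\top\|_F=O(\theta).$$

Write $U=U_J+U_S$, where each summand keeps the indicated rows.

**An error bound.** We first show that

$$\|U_JU_J^\top-GG^\top\|_F=O(\ell). \tag{19}$$

Obtain $U'$ by subtracting from each bulk row the average over its type. The eight diagonal blocks of $J\times J$ are fully observed. On each of them, $U'U'^\top$ is the double centering of the residual, so its Frobenius norm there is at most $\ell$. Summing the blocks of $U'^\top U'$ gives $\|U'U'^\top\|_F=\|U'^\top U'\|_F\le8\ell$.

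On each pair of types, the remainder $Y=U_JU_J^\top-GG^\top-U'U'^\top$ has the form $a_i+b_j$, where we may take $\sum_jb_j=0$. Expanding the squares and using property 2 gives $\sum\omega_{ij}Y_{ij}^2\ge\frac16\|Y\|_F^2$. The left side is at most $(9\ell)^2$, which proves (19).

**A gradient inequality.** Suppose that $\|U-GG^\top\|_F\le\sqrt\theta$ and $\ell\le\theta$. Write the polar decomposition $G^\top U=\Gamma P^\top$, where $P\in\mathbb R^{n\times3}$ has orthonormal columns. In this region $P$ is an $O(1)$-Lipschitz function of $U$. Decompose

$$U_J=(G+H)P^\top+E,\qquad E=U_J(I-PP^\top).$$

Then $G^\top E=0$. By (19), $\Gamma^2=I+O(\ell)$ and $(G+H)\Gamma=G+O(\ell)$. It follows that

$$\|H\|_F=O(\ell),\qquad\|EE^\top\|_F=O(\ell). \tag{20}$$

Put $v_a=P^\top u_a$ and $v^\star=\mathbf 1/\sqrt{n_0}$. On $J$, the residual in column $a\in S$ is $G(v_a-v^\star)+Hv_a+Eu_a$. Since $G^\top D_aG\succeq\theta I/2$ and $\|U_S\|_F^2\le\theta$,

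$$\sum_{a\in S}\|v_a-v^\star\|^2=O(\ell^2/\theta+\ell)=O(\ell). \tag{21}$$

Define a direction $\Theta$ with bulk part $2HP^\top+E$ and with row $a\in S$ equal to $P(v_a-v^\star)$. On $J\times J$, the derivative of $UU^\top$ along $\Theta$ is twice the residual plus $2HH^\top$. On $J\times\{a\}$, it is the residual plus $H(2v_a-v^\star)$. These additional terms have total norm $o(\ell)$, and $S\times S$ is unobserved. Hence

$$\langle\nabla F,\Theta\rangle\ge\ell^2/4,\qquad\|\Theta\|_F\le\|E\|_F+O(\sqrt\ell).$$

By (20), both $\|E\|_F^2\le O(\ell)+n\sigma_5(U)^2$ and $\|E\|_F^2=O(\sqrt n\,\ell)$. We conclude that

$$\|\nabla F\|_F\ge\begin{cases}c\,\ell^{3/2},&\text{if }n\sigma_5(U)^2\le\ell,\\c\,n^{-1/4}\ell^{3/2},&\text{in all cases.}\end{cases} \tag{22}$$

**Length of the trajectory.** Let $t_2\ge t_1$ be the first time at which $\ell\le n^{-10}$. While the first case of (22) applies, $\dot F=-\|\nabla F\|_F^2$ gives

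$$\dot\ell\le-c\ell^2,\qquad\|\dot U\|_F\le-C\tfrac d{dt}\sqrt\ell.$$

On any initial part of $[t_1,t_2]$ where it applies, we therefore have

$$\int\ell=O(\log n),\qquad\int\ell^2=O(\theta^2),\qquad\int\|\dot U\|_F=O(\theta). \tag{23}$$

The last bound keeps the flow inside the region above. Since $\|M\|\le\ell$, the first bound and (16) give $\sigma_5(U)\le n^{O(1)}\sqrt\alpha$. For a sufficiently large constant $C$ in the theorem, this implies $n\sigma_5(U)^2<n^{-10}$. By continuity, (23) holds on all of $[t_1,t_2]$, and $t_2$ is finite.

After $t_2$, the second case of (22) gives total length $O(n^{1/4}n^{-5})\le n^{-4}$ and $\ell\to0$. Thus the flow converges to a point of zero loss.

### E.5 The Rare Rows Keep the Spurious Direction

For $t\ge t_1$, define

$$z(t)=P_t\mathbf 1+\xi_1(I-P_tP_t^\top)q.$$

By the preceding length bounds, $P_t=G+O(\theta)$, and the path $z$ has length $O(\theta)$. By (18), $\|\hat u_a(t_1)-z(t_1)\|=O(\theta)$. Moreover, (20) gives

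$$\|U_Jz-G\mathbf 1\|^2=\|H\mathbf 1+\xi_1Eq\|^2=O(\ell^2+\theta\ell).$$

Completing the square in (17) yields

$$\tfrac d{dt}\|\hat u_a-z\|^2\le\tfrac12\|D_a^{1/2}(U_Jz-G\mathbf 1)\|^2+2\|\hat u_a-z\|\|\dot z\|.$$

Let $\beta_a=\sup_{[t_1,t_2]}\|\hat u_a-z\|$. Integrating, and absorbing a term $O(\theta)\beta_a$, we obtain

$$\beta_a^2\le O(\theta^2)+\int_{t_1}^{t_2}\|D_a^{1/2}(U_Jz-G\mathbf 1)\|^2dt.$$

Now average over $a\in S$. Property 3 and (23) give

$$\frac1k\sum_{a\in S}\beta_a^2=O\Big(\theta^2+\frac{\theta\log^2n}k\Big)=o(\theta).$$

Hence some $a\in S$ has $\beta_a=o(\sqrt\theta)$. After $t_2$, its scaled row moves by at most $n^{-3}$. Since $\xi_1\asymp\sqrt\theta$,

$$\|(I-P_tP_t^\top)u_a(t)\|^2\ge c\theta/n\qquad\text{for all }t\ge t_1. \tag{24}$$

Let $e_a$ be the coordinate vector. The $4\times4$ matrix $[G,e_a]^\top U_tU_t^\top[G,e_a]$ has norm at most $2$. Its determinant is $\det(\Gamma)^2$ times the left side of (24). Therefore $\lambda_4(U_tU_t^\top)\ge c\theta/n$. Since $X^\star$ has rank three, this proves the error bound for $t\ge t_1$ and the rank claim.

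For $t\le t_1$, the linear-phase bound together with (14) and (15) gives the larger error $c\theta^2$. Finally, $v_a\to v^\star$ by (21), so (24) implies

$$(U_\infty U_\infty^\top-X^\star)_{aa}\ge\frac{c\theta}n.\qquad∎$$
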